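# CYCLES, RANKINGS AND THE RISK QUADRANGLE IN BALANCED TWO-SAMPLE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every risk quadrangle supplies a way of comparing two loss distributions: give them equal weight, and shift one against the other until the deviation of the pooled distribution is least. The optimal shift is the slope in generalized regression on a balanced binary factor. In expectation quadrangles it is a difference of statistics. In other quadrangles it may fail to rank distributions at all, since three samples can each come out worse than the next.

We determine when such cycles are absent. The result covers all regular deviation measures that are law-invariant, are finite on bounded variables, and tend to zero on a fixed gain or loss whose probability tends to zero. No smoothness is assumed. Up to an increasing change of scale there are exactly three types: the expectation type and two exceptional two-parameter families built from exponential moments.

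The exceptional families recover exact differences of statistics that are not elicitable, among them convex risk measures. Within the class considered, however, no deviation measure recovers differences of conditional value-at-risk, and the only coherent risk measures free of cycles are the blends of conditional value-at-risk with the mean.

**Keywords:** *risk quadrangle, deviation measures, generalized regression, transitivity, elicitability, superquantiles, entropic risk, mixture symmetry, coherency.*

## 1 Introduction

A basic task in risk management is to say how much more hazardous one loss is than another. The quadrangle of Rockafellar and Uryasev [2013] offers an answer tuned to a chosen measure of risk $\mathcal R$. One passes to the deviation $\mathcal D(X)=\mathcal R(X)-EX$ and regresses the loss on the factor that distinguishes the two situations. By their Regression Theorem, all error measures projecting onto $\mathcal D$ give the same slopes, namely those that minimize the deviation of the residual.

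Let $A$ be an event of probability $1/2$, and let $Y$ have law $P$ given $A$ and law $Q$ given its complement. The optimal slopes form the set

$$B(P,Q)=\operatorname*{argmin}_b\ \mathcal D(Y-b1_A).\tag{1.1}$$

Any two samples can be compared in this way by giving them equal total weight. The problem also has a meaning on the optimization side of the quadrangle, because

$$B(P,Q)=\operatorname*{argmin}_b\ \mathcal R\big(Y-b(1_A-\tfrac12)\big).\tag{1.2}$$

If two parties allot two losses by tossing a coin, then $b/2$ is the side payment that minimizes the risk of each.

What does this number measure? For an error of expectation type it is the difference between the statistics of $P$ and $Q$. But a main purpose of the quadrangle is to go beyond expectations, and thereby to reach statistics that are not *elicitable*, meaning that they cannot be obtained by minimizing an expected loss. Conditional value-at-risk (CVaR) is the leading case; see Gneiting [2011].

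We ask very little of the slope. Write $P\succ Q$ when all elements of $B(P,Q)$ are positive. A *cycle* consists of three finite samples of equal size whose empirical laws satisfy

$$P\succ Q\succ R\succ P.\tag{1.3}$$

A method with a cycle is not reporting differences of any attribute of distributions, and its side payments cannot come from any list of prices.

We classify the cycle-free measures among the regular deviation measures that are *tame*. These are the law-invariant ones that are finite on bounded variables and have $\mathcal D(C1_A)\to0$ as $\operatorname{prob}A\to0$, for each constant $C$. Up to an increasing change of scale, the complete list is Diagram 1, in which

$$M_X(a)=E\exp(aX),\qquad L_a(X)=\log E\exp\big(a(X-EX)\big).$$

| Type | Deviation $\mathcal D_0(X)$ | Statistic whose differences are the slopes |
|---|---|---|
| I | $\min_C E\,e(X-C)$ | $\mathcal S_e(X)=\operatorname{argmin}_C E\,e(X-C)$ |
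| II | $\dfrac{L_a(X)}{2\lvert a\rvert}+\dfrac{L_c(X)}{2\lvert c\rvert}$ | $\dfrac1{a+c}\log\big[M_X(a)M_X(c)\big]$ |
| III | $\dfrac1{2\lvert a\rvert}\log\big[(1-w)\exp L_{2a}(X)+w\exp 2L_a(X)\big]$ | $\dfrac1{2a}\log\dfrac{2(1-w)M_X(2a)+wM_X(a)^2}{2-w}$ |

*Diagram 1: The Three Types.* In I, $e$ is finite and convex, with $e(0)=0<e(x)$ for $x\ne0$. In II, $ac>0$ and $a\ne c$. In III, $a\ne0$ and $0<w<1$.

The statistics of types II and III are not elicitable. Balanced regression with a tame deviation therefore does reach beyond elicitability, and it does so in exactly two ways. Our claims concern slopes in the balanced design. Nothing is asserted about intercepts or other designs.

Section 2 gives examples. Section 3 states the Ranking Theorem and draws its consequences for coherency and for CVaR. The proof fills the remaining sections. Section 4 converts the absence of cycles into a rule about midpoints of mixtures. Section 5 shows that a statistic obeying this rule either has flat level sets or is a function of a quadratic form in the distribution. Section 6 determines which such forms can come from a deviation measure.

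## 2 Some Examples With and Without Cycles

The first example uses the superquantile regression of Rockafellar et al. [2014], which was designed for estimating CVaR.

**Example 1: A Cycle in Superquantile Regression** (at level $1/2$)

$$\mathcal R(X)=2\int_{1/2}^1\mathrm{CVaR}_\alpha(X)\,d\alpha,$$
$$P=(4,1,1,1,1,1),\qquad Q=(3,3,0,0,0,0),\qquad R=(2,2,2,2,2,2).$$

All three samples have $\mathrm{CVaR}_{1/2}=2$, and yet

$$B(P,Q)=B(Q,R)=B(R,P)=\{1\}.$$

Indeed, on twelve pooled residuals $\mathcal R$ gives the $k$ largest a total weight of $\frac k6(1+\log\frac6k)$, for $k\le6$. The derivative in $b$ of the objective in (1.1) is $1/2$ minus the weight carried by the first sample. For $0<b<1$ that weight is about $0.619$, $0.700$ and $0.535$ in the three comparisons. For $b$ just above $1$ it is about $0.147$, $0$ and $0$.

**Example 2: The Expectation Type**

For type I the objective is the minimum over $C$ of

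$$\tfrac12E_P\,e(Y-b-C)+\tfrac12E_Q\,e(Y-C).$$

The two terms can be minimized separately, so $B(P,Q)=\mathcal S_e(P)-\mathcal S_e(Q)$.

**Example 3: An Even Blend of Two Log-Exponential Risks**

For type II with $a,c>0$, the risk measure is

$$\mathcal R(X)=\tfrac12\Big[\tfrac1a\log M_X(a)+\tfrac1c\log M_X(c)\Big].$$

The following calculation works for either sign of the parameters. Put $u_a=\log[M_P(a)/M_Q(a)]$. The variable in (1.2) has a mean independent of $b$, and its exponential moment of order $a$ is a constant multiple of $\cosh\frac12(ab-u_a)$. The derivative of the objective is therefore a nonzero multiple of

$$\tanh\tfrac12(ab-u_a)+\tanh\tfrac12(cb-u_c).$$

This vanishes exactly at $b=(u_a+u_c)/(a+c)$, in agreement with Diagram 1. The two entropic risks enter $\mathcal R$ with equal weights, but they enter the recovered statistic in the ratio $a:c$.

**Example 4: A Risk With a Doubled Exponent**

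For type III with $a>0$, the risk measure is

$$\mathcal R(X)=\tfrac1{2a}\log\big[(1-w)M_X(2a)+wM_X(a)^2\big].$$

Let $T$ be the statistic in Diagram 1. For either sign of $a$, problem (1.2) amounts to minimizing the bracket, which equals

$$\tfrac{2-w}4\Big[\exp\big(2aT(P)-ab\big)+\exp\big(2aT(Q)+ab\big)\Big]+\tfrac w2M_P(a)M_Q(a).$$

The unique minimizer is $b=T(P)-T(Q)$.

The deviations in Examples 3 and 4 are regular and tame. Their convexity follows from that of $L_a$ and of the log-sum-exp function. With positive exponents, both $\mathcal R$ and the recovered statistic $T$ are monotonic convex risk measures.

An elicitable statistic has level sets that are convex under mixing of distributions [Gneiting, 2011], and these statistics do not. Take a bounded nonconstant law $P$ with $T(P)=0$. The strict Jensen inequality forces $M_P(a)\ne1$, and in type II also $M_P(c)\ne1$. Along the segment from $\delta_0$ to $P$, the expression under the logarithm in $T$ is then a polynomial of degree exactly two, so $T$ is not constant there.

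**Example 5: A Dominant Worst Case**

Let $\mathcal R(X)=\frac12\sup X+\frac12\mathcal R_1(X)$, where $\mathcal R_1$ is any law-invariant, monotonic, regular risk measure. For bounded laws, the supremum in (1.2) grows at rate $1/2$ as $b$ moves away from $\sup P-\sup Q$, whereas $\mathcal R_1$ changes at rate at most $1/2$. That value of $b$ is always optimal, so there are no cycles. These measures are not tame. They show that tameness cannot be dropped from the classification.

## 3 The Main Results and Their Background

The probability space is atomless. A *regular measure of deviation* is a closed convex functional $\mathcal D:\mathcal L^2\to[0,\infty]$ that vanishes exactly on the constants. It is unchanged when a constant is added to its argument. Tameness, defined in Section 1, holds for every law-invariant regular $\mathcal D$ that is finite on $\mathcal L^2$, since such a functional is continuous.

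**Ranking Theorem.** *For a tame regular measure of deviation $\mathcal D$, the following are equivalent.*

(a) *There is no cycle (1.3) of three finite samples of equal size.*

(b) *There is a real function $T$ on the bounded laws such that $T(P)-T(Q)\in B(P,Q)$ for all such $P$ and $Q$.*

(c) *$\mathcal D=\phi\circ\mathcal D_0$ on $\mathcal L^2$, where $\phi$ is an increasing homeomorphism of $[0,\infty]$ and $\mathcal D_0$ is of type I, II or III.*

*Up to an additive constant, $T$ is then the statistic in Diagram 1, or in type I a selection from it. If $\mathcal D$ is finite on $\mathcal L^2$, only type I can occur.*

Examples 2–4 prove that (c) implies (b), and taking $Q=\delta_0$ in them identifies $T$. Plainly (b) implies (a). The last assertion holds because types II and III take the value $\infty$. The implication from (a) to (c) is proved in Sections 4–6.

**Coherency Theorem.** *Let $\mathcal R$ be a coherent regular measure of risk whose deviation is tame. There are no cycles if and only if*

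$$\mathcal R(X)=(1-\lambda)EX+\lambda\,\mathrm{CVaR}_\alpha(X)\quad\textit{for some }\alpha\in(0,1),\ \lambda\in(0,1].\tag{3.1}$$

**Superquantile Theorem.** *For no $\alpha\in(0,1)$ is there a tame regular measure of deviation such that $\mathrm{CVaR}_\alpha(P)-\mathrm{CVaR}_\alpha(Q)\in B(P,Q)$ for all bounded laws $P$ and $Q$.*

Tracking of a conditional statistic by expectation-type errors is part of the Regression Theorem of Rockafellar and Uryasev [2013]. It is revisited by Grechuk et al. [2026], who remark that in general it holds only for such errors. Li et al. [2026] show by a counterexample that superquantile regression can miss the true CVaR coefficients. The Superquantile Theorem shows that no other tame deviation can repair this. Dimitriadis et al. [2024] characterize consistency for criteria that are assumed to be expected losses.

The closest earlier work is that of Blier-Wong et al. [2026], who study the coin-toss problem (1.2). Under risk aversion and normalization, they show that its optimal *value* is always the average of the two risks exactly for optimized certainty equivalents. Those are the risks of expectation type, with infinite penalties allowed. Condition (a) says nothing about optimal values and constrains only the *signs* of optimal payments, which is why new families appear. The blends (3.1) also occur in their work, and in that of Embrechts et al. [2021], where the risk is assumed to be a minimized expected loss.

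On the statistical side, regression by minimizing a dispersion goes back to Jaeckel [1972]. The incompatibility of rank-based shift estimates was noted by Lehmann [1963], and transitivity of two-sample tests is treated by Lumley and Gillen [2016]. Averages of entropic risks are known from Mu et al. [2024] through a different property, additivity over independent sums.

One elementary fact will be used repeatedly.

> **Proportionality principle.** If two linear functionals have the same sign at every point of a convex set, and take both strict signs there, then they are positive multiples of each other on its span.

Indeed, on a segment joining points of opposite signs they vanish at the same place, so their ratio is the same at both ends.

**Proof of the Coherency Theorem.** The deviation of (3.1) is of type I, being that of a scaled quantile quadrangle.

Conversely, suppose there are no cycles. Positive homogeneity of $\mathcal D$ makes $B(P,\delta_0)$ equivariant under positive scaling. This excludes types II and III, where $T(sX)/s\to EX$ as $s\downarrow0$ although $T(X)\ne EX$ for bounded nonconstant $X$. Thus we have type I, with $\mathcal S_e(sX)=s\mathcal S_e(X)$.

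Let $\psi$ be the right derivative of $e$. For bounded $X$ with a density, the sign of $E\psi(X)$ gives the position of $\mathcal S_e(X)$ relative to $0$, so it equals the sign of $E\psi(sX)$. Proportionality and right continuity give $\psi(sx)=r(s)\psi(x)$. Here $r(s)=\psi(s)/\psi(1)$ is multiplicative and nondecreasing. Hence $e(x)=ux_+^p+vx_-^p$ with $u,v>0$ and $p\ge1$, and $\mathcal D$ is a multiple of $\mathcal D_0^{1/p}$.

If $\operatorname{prob}A=\varepsilon\le\frac12$, then $\mathcal D_0(-1_A)$ is at least a fixed positive multiple of $\varepsilon$. Monotonicity of $\mathcal R$ gives $\mathcal D(-1_A)\le\varepsilon$. Therefore $p=1$, and $\mathcal D(X)=\lambda\,\mathrm{CVaR}_\alpha(X-EX)$ with $\alpha=u/(u+v)$. The same inequality gives $\lambda\le1$. ∎

Under (3.1), $\mathcal D(1_A)$ is a piecewise linear function of $\operatorname{prob}A$ with a single kink. Cycles therefore exist for superquantile regression at every level, and for every mixed-quantile quadrangle with two or more distinct levels.

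**Proof of the Superquantile Theorem.** Since CVaR is positively homogeneous, it would have to be a selection from some $\mathcal S_e$. For $x,y>0$, the law with mass $(1-\alpha)y/(x+y)$ at $x$ and the rest at $-y$ has $\mathrm{CVaR}_\alpha=0$. At points of differentiability of $e$, it follows that

$$(1-\alpha)\,y\,e'(x)=(x+\alpha y)\,|e'(-y)|.$$

But $e'(x)$ cannot be a positive multiple of $x+\alpha y$ for two different values of $y$. ∎

## 4 Subgradients and the Midpoint Rule

From now on $\mathcal D$ is tame and satisfies (a). We use two standard facts.

- A finite closed convex function on a Banach space is continuous and has subgradients everywhere [Rockafellar, 1974].
- A law-invariant closed convex functional on $\mathcal L^2$ or on an Orlicz heart has a law-invariant conjugate, and conditional expectation does not increase its value [Bellini et al., 2021].

**A space on which $\mathcal D$ is continuous.** Choose $\varepsilon_n>0$ so that $\mathcal D(\pm2^{n+2}1_A)\le1$ whenever $\operatorname{prob}A\le\varepsilon_n$. Choose a finite convex $\Theta$ on $[0,\infty)$ with $\Theta(0)=0$, $\Theta(x)\ge x^2$, and $\Theta(n)\ge1/\varepsilon_n$ for $n\ge1$. The Orlicz heart

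$$\mathcal H=\{X\mid E\,\Theta(k|X|)<\infty\text{ for all }k\}$$

is a Banach space, and its continuous linear functionals have the form $X\mapsto E[ZX]$ [Edgar and Sucheston, 1992, Chapter 2]. Convergence in it means $E\,\Theta(k|X_n-X|)\to0$ for all $k$.

For $X\in\mathcal H$ there is $j\ge1$ such that $\operatorname{prob}\{|X|>n\}\le\varepsilon_n$ for $n\ge j$. With $X^j$ the truncation of $X$ to $[-j,j]$,

$$X=X^j+\sum_{n\ge j}\int_n^{n+1}\big(1_{\{X>t\}}-1_{\{X<-t\}}\big)\,dt.$$

This exhibits $X$ as an $\mathcal L^2$-limit of convex combinations of $2X^j$ and variables with deviation at most $1$. So $\mathcal D$ is finite, and hence continuous, on $\mathcal H$.

For laws of variables in $\mathcal H$, the objective in (1.1) is finite and convex. It is coercive because

$$2\mathcal D(-\tfrac b21_A)\le\mathcal D(Y-b1_A)+\mathcal D(-Y).$$

Consequently, if $P_n\to P$ and $Q_n\to Q$ through variables converging in $\mathcal H$, then

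$$B(P_n,Q_n)\text{ eventually lies in any given neighborhood of }B(P,Q).\tag{4.1}$$

Every such law is a limit in this sense of empirical laws of finite samples.

**Densities.** Let $V$ be the space of functions $f$ on $\mathbb R$ for which all the norms $\int(1+\Theta(k|x|))|f(x)|\,dx$ are finite, with the topology of those norms. Write $\langle g,f\rangle=\int gf$ and $\tau_tf=f(\cdot-t)$. Translations act continuously on $V$, and every continuous linear functional on $V$ has the form $\langle g,\cdot\rangle$.

Let $V^0\subset V$ consist of the elements with integral zero, and let $K\subset V$ consist of the almost everywhere positive probability densities. Convergence in $K$ implies the convergence needed for (4.1), by maximal coupling.

Fix $N\in K$. Let $K_*$ be the set of densities in $K$ lying between two positive multiples of $N$. It is convex and dense in $K$. Let $V_*$ be the set of $f\in V^0$ with $f/N$ bounded. A point of $K_*$ can be moved slightly in either sense along any direction in $V_*$.

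**Subgradient Lemma.** *If $X$ has density $\mu\in K$, the subgradients of $\mathcal D$ at $X$ are the variables $g(X)$ with $g$ in a nonempty set $G(\mu)$ that depends only on $\mu$. Each such $g$ is nondecreasing and nonconstant, and $\langle g,\mu\rangle=0$. For $P,Q\in K$, the set $B(P,Q)$ is a single point $\Delta(P,Q)$, and*

$$\Delta(P,Q)>0\iff\langle g,P-Q\rangle>0\ \textit{ for all }g\in G\big(\tfrac12(P+Q)\big).\tag{4.2}$$

**Proof.** A subgradient $Z$ has $EZ=0$ by invariance under constants, and $Z\ne0$ because $\mathcal D(X)>0$.

Suppose the support of $(X,Z)$ were not a monotone set. There would be numbers $x,z$ and events $A_1\subset\{X<x,Z>z\}$ and $A_2\subset\{X>x,Z<z\}$ of equal positive probability. Interchange the conditional laws of $X$ on these events. The resulting $X'$ has the law of $X$, but

$$E[Z(X'-X)]=E[(Z-z)(X'-X)]>0,$$

contrary to the subgradient inequality. The support is therefore monotone. As $X$ has no atoms, $Z=g(X)$ with $g$ nondecreasing. Whether $g(X)$ is a subgradient depends only on $\mu$, by Fenchel's equality and law invariance of the conjugate.

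Suppose $b_0\ne b_1$ are both optimal. The chain rule gives a subgradient $Z$ at $Y-b_01_A$ with $E[Z1_A]=0$, and it is then a subgradient at $Y-b_11_A$ too. So $Z=g_0(Y-b_01_A)=g_1(Y-b_11_A)$. Off $A$ this says $g_0=g_1$ almost everywhere. On $A$ it then says that $g_0$ is periodic, which is impossible.

Finally, the subgradients of the objective at $b=0$ are the numbers $-\frac14\langle g,P-Q\rangle$. This gives (4.2). ∎

Choose $g_\mu\in G(\mu)$ for each $\mu\in K$.

**Midpoint Theorem.** *There is a continuous $T:K\to\mathbb R$, with $T(N)=0$ and $T(\tau_tP)=T(P)+t$, such that*

$$\operatorname{sign}\big(T(P)-T(Q)\big)=\operatorname{sign}\langle g,P-Q\rangle\quad\textit{for all }P,Q\in K,\ g\in G\big(\tfrac12(P+Q)\big).\tag{4.3}$$

**Proof.** The function $\Delta$ is skew-symmetric and continuous, and $\Delta(\tau_tP,Q)=\Delta(P,Q)+t$. If $\Delta(P,Q)+\Delta(Q,R)+\Delta(R,P)$ were positive, translating $Q$ and $R$ would make all three terms positive. By (4.1), nearby finite samples would form a cycle, and repeating observations would make their sizes equal. A negative sum is excluded by reversing the order. Hence $\Delta(P,Q)=T(P)-T(Q)$ for $T=\Delta(\cdot,N)$, and (4.2) gives (4.3) whenever $T(P)\ne T(Q)$.

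Suppose $T(P)=T(Q)$. Take $f\in V^0$ with $|f|\le\min\{P,Q\}$ that is negative on $(-\infty,0)$ and positive on $(0,\infty)$. Its pairing with a nondecreasing nonconstant function is positive. By (4.2),

$$T(P+\varepsilon f)>T(P)=T(Q)>T(Q-\varepsilon f)\qquad(0<\varepsilon<1).$$

The outer two densities have the same midpoint as $P$ and $Q$. Thus $\langle g,P-Q+2\varepsilon f\rangle>0$, and in the limit $\langle g,P-Q\rangle\ge0$. Interchanging $P$ and $Q$ gives equality. ∎

For $f\in V_*$, the condition $\langle g_\mu,f\rangle>0$ is equivalent to $T(\mu+\varepsilon f)>T(\mu-\varepsilon f)$, for any $\varepsilon>0$ that keeps both points in $K$. It is therefore an open condition on finite-dimensional slices of $K_*$. Applying this to linear combinations of $f,\nu\in V_*$ shows that, on such slices,

$$\mu\mapsto\frac{\langle g_\mu,f\rangle}{\langle g_\mu,\nu\rangle}\ \text{ is continuous on the open set where }\langle g_\mu,\nu\rangle\ne0.\tag{4.4}$$

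**Behavior along segments.** For a segment with ends $\mu\pm\nu\in K$, put

$$\theta(x)=T(\mu+x\nu),\qquad\sigma(x)=\operatorname{sign}\langle g_{\mu+x\nu},\nu\rangle.$$

The midpoint rule (4.3) becomes

$$\operatorname{sign}\big(\theta(y)-\theta(x)\big)=\sigma\big(\tfrac12(x+y)\big)\qquad(-1\le x<y\le1).\tag{4.5}$$

In particular, $\theta$ is symmetric about each zero of $\sigma$. If $\theta$ is constant on a nondegenerate interval, it is constant throughout. Otherwise a maximal interval of constancy could be enlarged by reflecting about an interior point close to one of its ends.

Call the segment a *chord* if $T$ has equal values at its ends. Then $\sigma(0)=0$ and $\theta$ is even. Call a chord *bent* if $\theta$ is not constant. We claim that

$$\text{on a bent chord, }\sigma\ne0\text{ on }(0,1)\text{ and }\theta\text{ is strictly monotone on }[0,1].\tag{4.6}$$

Suppose $\sigma(m)=0$ with $0<m<1$. Then $\theta(m+y)=\theta(m-y)=\theta(y-m)$ for all small $y$, so $\sigma(y)=0$ by (4.5). This makes $\theta$ constant near $0$, hence everywhere, a contradiction. Strict monotonicity now follows from (4.5).

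## 5 Bent Chords and Quadratic Statistics

Evenness of $\theta$ on chords is the strong mixture symmetry of Chew et al. [1991], who showed that it leads to quadratic utility or to flat indifference sets. We need a version on $K$ that identifies the scale on which $T$ is quadratic and prevents the two regimes from coexisting, so we give a direct proof. The device of differentiating the intersections of a moving line with a hypersurface comes from work on the converse of Abel's theorem; cf. Wood [1984].

Put

$$\chi_\gamma(t)=\frac{\exp(\gamma t)-1}\gamma,\qquad\chi_0(t)=t.$$

A continuous function on a convex set is called *quadratic* if it is a polynomial of degree at most two on every segment. It is then such a polynomial on every finite-dimensional convex subset. Two quadratic functions that agree on a nonempty relatively open subset agree everywhere.

**Chord Lemma.** *A bent chord with ends $\mu\pm\nu$ has a unique exponent $\gamma\in\mathbb R$ such that*

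$$\chi_\gamma\big(T(\mu+x\nu)\big)=c_0+c_1x^2\quad\textit{for }|x|\le1,\qquad c_1\ne0.\tag{5.1}$$

*Moreover, $\chi_\gamma\circ T$ is quadratic on a convex neighborhood of $\mu$ in $K$.*

**Proof.** By (4.6), the equation $\rho(\theta(x))=x^2$ defines a continuous, strictly monotone function $\rho$. Fix $\eta\in(0,\frac1{10})$ and put

$$I=[\eta,1-\eta],\qquad J=\theta\big([2\eta,1-2\eta]\big).$$

*Step 1: nearby segments.* Let $\mathcal N$ be a small open convex neighborhood of the given pair of ends in $K\times K$. For a segment with ends $\tilde\mu\pm\tilde\nu$ in $\mathcal N$, the function $\tilde\theta$ is uniformly close to $\theta$. Since $\tilde\sigma(x)$ is the sign of $\tilde\theta(x+\eta)-\tilde\theta(x-\eta)$, we can arrange that $\tilde\sigma\ne0$ on $I$ and on $-I$.

After shrinking $\mathcal N$, the equation $\tilde\theta(x)=t$ has, for every $t\in J$, exactly one root $x_+(t)\in I$ and one root $x_-(t)\in-I$. Each lies within $\eta/4$ of its unperturbed position and depends continuously on the segment.

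Reflection about $m=\frac12(x_+(t)+x_-(t))$ preserves $\tilde\theta$. It sends any other root $x_+(t')$ into $-I$, hence to $x_-(t')$. Thus $m$ does not depend on $t$.

*Step 2: moving the segment.* Suppose the ends lie in $K_*$. Replace $(\tilde\mu,\tilde\nu)$ by $(\tilde\mu+uf_1,\tilde\nu+uf_2)$ with $f_1,f_2\in V_*$. Let $x(u)$ be one of the roots for a fixed $t$, and let $R(u)$ be the corresponding density. By (4.3), the function $g$ chosen at the midpoint of $R(u)$ and $R(0)$ annihilates

$$R(u)-R(0)=\big(x(u)-x(0)\big)\tilde\nu+u\big(f_1+x(u)f_2\big).$$

Divide by $u$ and use (4.4). The roots are differentiable at $u=0$, with

$$\dot x_\pm=\xi_\pm(f_1)+x_\pm\xi_\pm(f_2),\qquad\xi_\pm(f)=-\frac{\langle g_{\tilde\mu+x_\pm\tilde\nu},f\rangle}{\langle g_{\tilde\mu+x_\pm\tilde\nu},\tilde\nu\rangle}.$$

Since $\dot m$ does not depend on $t$, neither do the two functionals

$$\Lambda_0=\xi_++\xi_-,\qquad\Lambda_1=x_+\xi_++x_-\xi_-.$$

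For the product $\pi(t)=x_+(t)x_-(t)$ we obtain

$$\dot\pi(t)=2m\Lambda_0(f_1)-\Lambda_1(f_1)+\Lambda_0(f_2)\,\pi(t).\tag{5.2}$$

The coefficients here are independent of $t$, and $\pi$ is injective on $J$. Hence every ratio

$$\frac{\pi(t_1)-\pi(t_2)}{\pi(t_3)-\pi(t_2)}\qquad(t_3\ne t_2)$$

has derivative zero. The ratios are constant on the convex set $\mathcal N\cap(K_*\times K_*)$, and by continuity on $\mathcal N$. Because $(x_+-m)^2=m^2-\pi$, we conclude that for every segment in $\mathcal N$,

$$(x_+(t)-m)^2\ \text{ is an affine function of }\rho(t),\qquad t\in J.\tag{5.3}$$

*Step 3: translation.* Apply (5.3) to the image of the original chord under $\tau_s$, for small $s$. This gives

$$\rho(t-s)=r_1(s)\rho(t)+r_0(s)\qquad(t\in J),$$

with $r_0,r_1$ continuous and $r_1(0)=1$. Averaging in $s$ against a narrow smooth kernel shows that $\rho$ is smooth inside $J$. Then $r_0$ and $r_1$ are smooth near $0$, and differentiation gives $\rho''=\gamma\rho'$ for a constant $\gamma$.

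So $\rho$ is a nonconstant affine function of $\chi_\gamma$ on $J$. The restriction of $\rho$ to any interval determines $\gamma$. Letting $\eta\downarrow0$ therefore proves (5.1).

*Step 4: a neighborhood of the center.* Halve the chord, so that $h=\nu/\mu$ satisfies $|h|\le\frac12$, and fix $\eta$ and $\mathcal N$ for it. Each segment in $\mathcal N$ contains a bent chord, bounded by the two roots for $t=\theta(1-2\eta)$. By (5.3) this chord has exponent $\gamma$. Applying (5.1) to it shows that $\Phi=\chi_\gamma\circ T$ is quadratic on the part $|x|\le\frac12$ of every segment in $\mathcal N$.

For a bounded function $h$ and $P\in K$, write

$$[h]_P=\big(h-\langle h,P\rangle\big)P\in V^0.\tag{5.4}$$

This is continuous in $P$. For $P$ in a small open convex neighborhood $U$ of $\mu$, the segment with ends $P\pm[h]_P$ lies in $\mathcal N$, and $|[h]_P|\le\frac34P$.

Take $P\in U\cap K_*$ and any finite-dimensional subspace $S\subset V_*$ containing $[h]_P$. Near $P$ in $P+S$, the distributional derivative $\partial_v^3\Phi$ vanishes for an open set of directions $v$. All third derivatives therefore vanish there. As $S$ can include any prescribed direction, $\Phi$ is quadratic on every segment of $U\cap K_*$. By continuity it is quadratic on $U$. ∎

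One bent chord is enough to control $T$ on all of $K$.

**Quadratic Theorem.** *If there is a bent chord with exponent $\gamma$, then $\chi_\gamma(T(P))=\beta(P,P)$ for all $P\in K$, where $\beta$ is a continuous symmetric bilinear form on $V$ satisfying*

$$\beta(\tau_tf_1,\tau_tf_2)=\exp(\gamma t)\,\beta(f_1,f_2)+\chi_\gamma(t)\,\langle1,f_1\rangle\langle1,f_2\rangle.\tag{5.5}$$

**Proof.** Let $\mu$ be the center of the chord and let $\Phi=\chi_\gamma\circ T$. For $P\in K$, the function $s\mapsto\Phi(\mu+s(P-\mu))$ is a polynomial for small $s\ge0$. Let $\Psi(P)$ be the value of that polynomial at $s=1$.

Locally in $P$, this is a fixed linear combination of the values $\Phi(\mu+js(P-\mu))$, $j=0,1,2$, for one small $s$. So $\Psi$ is continuous and quadratic on $K$, and it agrees with $\Phi$ near $\mu$. Polarization gives a symmetric bilinear form $\beta$ on $V$ with $\Psi(P)=\beta(P,P)$. It is continuous because the decomposition $f=(N+f_+)-(N+f_-)$ is continuous.

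The identity $\Psi(\tau_tP)=\exp(\gamma t)\Psi(P)+\chi_\gamma(t)$ holds for small $t$ and $P$ near $\mu$. It extends to all $P$, and by iteration to all $t$. This proves (5.5).

Regard $\Psi$ as a polynomial on the affine space $N+V^0$. We make two observations about any $P\in K$ with $\Psi(P)=\Phi(P)$.

First, $P$ is not a critical point of $\Psi$. Otherwise $\tau_tP$ would be critical too, with the different value $\chi_\gamma(T(P)+t)$. But all critical points of a quadratic polynomial have the same value.

Second, there is $\nu\in V^0$ with

$$\beta(P,\nu)=0\ne\beta(\nu,\nu).\tag{5.6}$$

Otherwise $\Psi$ would be constant on a hyperplane through $P$. After a translation, $\Psi-\Psi(\mu)$ would vanish on a hyperplane and so would be a product of two affine functions. On the original chord that product is $c_1x^2$, so both factors would vanish at $\mu$. Then $\mu$ would be critical, contrary to the first observation.

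Now let $W$ be the interior in $K$ of the set where $\Phi=\Psi$. It is nonempty, and we show that it is closed. Let $P_n\in W$ converge to $P\in K$, so that $\Phi(P)=\Psi(P)$.

The elements (5.4) are dense in $V^0$. By the two observations, there are bounded functions $h_1$ and $h$ such that $\beta(P,[h_1]_P)\ne0$ and $\nu=[h]_P$ satisfies (5.6). We may take $|h|\le\frac14$. Choose $\delta_n\to0$ so that $\nu_n=[h+\delta_nh_1]_{P_n}$ has $\beta(P_n,\nu_n)=0$. For large $n$, we have $P_n\pm\nu_n\in K$ and

$$\Phi(P_n+x\nu_n)=\Phi(P_n)+x^2\beta(\nu_n,\nu_n)$$

for small $x$. By (4.5) this segment is a bent chord. Its exponent must be $\gamma$, so the Chord Lemma extends the identity to $|x|\le1$.

In the limit, $P\pm\nu$ are the ends of a bent chord with exponent $\gamma$. Hence $\Phi$ is quadratic on a convex neighborhood of $P$. That neighborhood meets $W$, so $\Phi=\Psi$ on it and $P\in W$. Since $K$ is connected, $W=K$. ∎

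## 6 Integrability and the Recovery of the Deviation

Many quadratic forms satisfy (5.5). Almost all of them are eliminated by the requirement that the functions $g_\mu$ be subgradients of a single functional.

**Matching Lemma.** *There is a functional $\mathcal D_0$ of type I, II or III, with $e$ provisionally allowed to vanish on a bounded interval, that has the following property. Whenever $X$ has a density $\mu\in K$, the value $\mathcal D_0(X)$ is finite and a positive multiple of $g_\mu(X)$ is a subgradient of $\mathcal D_0$ at $X$, relative to $\mathcal H$.*

**Proof when there is no bent chord.** In this case $T$ is strictly monotone or constant on every segment. If $P/\mu$ is bounded, the segment from $P$ to $\mu$ extends beyond $\mu$ in $K$, and (4.3) gives

$$\operatorname{sign}\big(T(P)-T(\mu)\big)=\operatorname{sign}\langle g,P\rangle\quad\text{for }g\in G(\mu).$$

Put $\psi=g_N$ and $t=T(\mu)$. Then $T(\tau_tN)=t$ and $\psi(\cdot-t)\in G(\tau_tN)$. Apply the proportionality principle on the densities in $K$ bounded by a multiple of $\min\{\mu,\tau_tN\}$. It shows that $g_\mu$ is a positive multiple of $\psi(\cdot-t)$.

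The function $\psi$ is nondecreasing and takes both signs. Let $e$ be its primitive with minimum value $0$. The variable $Z=\psi(X-t)$ has mean zero and is integrable against $\mathcal H$. So

$$E\,e(X-t)\le e(0)+E[Z(X-t)]<\infty,$$

and for every $U\in\mathcal H$ and every constant $C$,

$$E\,e(U-C)\ge E\,e(X-t)+E[Z(U-X)].$$

Thus $Z$ is a subgradient at $X$ of the type I functional. Translating $e$, which does not change that functional, puts a minimum of $e$ at the origin.

**Proof when there is a bent chord.** Take $\beta$ from the Quadratic Theorem and write $\beta(f,\cdot)=\langle k_f,\cdot\rangle$. We have

$$\Phi(\mu+\nu)-\Phi(\mu-\nu)=4\langle k_\mu,\nu\rangle.$$

The midpoint rule and proportionality then show that

$$g_\mu\ \text{ is a positive multiple of }\ k_\mu-\beta(\mu,\mu).\tag{6.1}$$

Let $\mathcal K$ be the space of distributional derivatives $k_f'$, $f\in V$. It is spanned by the nonzero nonnegative measures $k_\mu'$, $\mu\in K$. It is invariant under translation, because (5.5) gives

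$$k'_{\tau_tf}(x)=\exp(\gamma t)\,k_f'(x-t).\tag{6.2}$$

*Step 1: an integrability condition.* Let $\mathcal T$ be the space of smooth, compactly supported functions with integral zero. Put

$$\kappa(f_1,f_2)=\beta(f_1',f_2)-\beta(f_1,f_2').$$

Let $\mu$ be the convolution of an element of $K$ with a smooth, compactly supported probability density. Such $\mu$ are dense in $K$. We claim that

$$\kappa(f_1,f_2)=0\quad\text{whenever }f_1,f_2\in\mathcal T\text{ and }\langle k_\mu,f_1\rangle=\langle k_\mu,f_2\rangle=0.\tag{6.3}$$

Take $f_3\in\mathcal T$ with $\langle k_\mu,f_3\rangle\ne0$. For small $\varepsilon$, split $\mu$ into the six positive pieces $\mu/6\pm\varepsilon f_j$, and call them $P_1,\dots,P_6$. Take $X$ with density $\mu$ and a partition $A_1,\dots,A_6$ on which $X$ has these subdensities. The function

$$F(z)=\mathcal D\Big(X+\sum_iz_i1_{A_i}\Big)$$

is finite and convex on $\mathbb R^6$. Put $\mu_z=\sum_i\tau_{z_i}P_i$. By (6.1), $\nabla F$ is almost everywhere a positive multiple of the smooth field

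$$\omega_i(z)=\beta(\mu_z,\tau_{z_i}P_i)-\langle1,P_i\rangle\,\beta(\mu_z,\mu_z).$$

The choice of $f_3$ ensures that $\omega(0)\ne0$.

Let $u$ and $v$ be smooth vector fields near $0$ that are orthogonal to $\omega$. Since $F$ is locally Lipschitz, its derivatives along $u$ and $v$ vanish as distributions. So does its derivative along the bracket $[u,v]$. Hence

$$0=\omega\cdot[u,v]=\sum_{i,j}u_iv_j\,(\partial_j\omega_i-\partial_i\omega_j)\tag{6.4}$$

almost everywhere near $0$, and at $0$ by continuity.

We can prescribe $\sum_iu_i(0)P_i=f_1$ and $\sum_iv_i(0)P_i=f_2$, since those coefficient vectors are orthogonal to $\omega(0)$. At $z=0$,

$$\partial_j\omega_i=-\beta(P_i,P_j')-\delta_{ij}\,\beta(\mu,P_i')+2\langle1,P_i\rangle\,\beta(\mu,P_j').$$

In (6.4) the diagonal terms cancel, and the last terms drop out because $f_1$ and $f_2$ have integral zero. What remains is $\kappa(f_1,f_2)=0$. This proves (6.3).

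*Step 2: the space $\mathcal K$ has dimension two.* Suppose first that $\kappa\ne0$ on $\mathcal T$. By (6.3), the skew form $\kappa$ is the exterior product of $k_\mu$ with another functional. The restriction of $k_\mu$ to $\mathcal T$ thus lies in the fixed two-dimensional space $\{\kappa(f,\cdot)\mid f\in\mathcal T\}$. This holds for a dense set of $\mu$, so $\dim\mathcal K\le2$.

Suppose instead that $\kappa=0$ on $\mathcal T$. Differentiating (5.5) gives

$$-\beta(f_1,f_2')=\tfrac\gamma2\,\beta(f_1,f_2)\qquad(f_1,f_2\in\mathcal T).$$

For $f\in\mathcal T$, the distribution $k_f'-\frac\gamma2k_f$ is therefore constant, and $k_f'$ is a multiple of $\exp(\gamma x/2)$. Since $\mathcal T$ is dense in the hyperplane $V^0$, again $\dim\mathcal K\le2$.

If the dimension were one, all $g_\mu$ would be positively proportional up to additive constants. Then $\sigma$ would be constant on every segment, and no chord would be bent.

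*Step 3: identification.* A two-dimensional translation-invariant space of distributions is the solution space of a second-order linear differential equation with constant coefficients. Since $\mathcal K$ is spanned by nonnegative elements, the characteristic roots $a$ and $c$ are real and distinct. Hence

$$k_\mu'(x)=u(\mu)\exp(ax)+v(\mu)\exp(cx),$$

where $u$ and $v$ are nonzero continuous linear functionals on $V$, nonnegative on $K$. By (6.2), $u(\tau_tf)=\exp((\gamma-a)t)\,u(f)$, and likewise for $v$. These functionals are therefore exponential moments, and

$$k_\mu'(x)=u_0M_\mu(\gamma-a)\exp(ax)+v_0M_\mu(\gamma-c)\exp(cx),\qquad u_0,v_0>0.\tag{6.5}$$

On test functions, the form $\beta(f_1',f_2')$ consequently has the kernel

$$u_0(\gamma-a)\exp\big(ax+(\gamma-a)y\big)+v_0(\gamma-c)\exp\big(cx+(\gamma-c)y\big).$$

This must be symmetric in $x$ and $y$. As $a\ne c$, there are just two possibilities.

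- Both coefficients are nonzero, and symmetry interchanges the terms. Then $\gamma=a+c$ and $u_0c=v_0a$, so $ac>0$. Up to a positive factor,
$$k_\mu'(x)=|a|\,M_\mu(c)\exp(ax)+|c|\,M_\mu(a)\exp(cx).\tag{6.6}$$
- One coefficient vanishes, say $c=\gamma$, and the other term is symmetric. Then $c=2a\ne0$. Up to a positive factor, for a fixed $w\in(0,1)$,
$$k_\mu'(x)=w\,M_\mu(a)\exp(ax)+2(1-w)\exp(2ax).\tag{6.7}$$

In both cases $M_\mu(a)$ is finite on $K$. Since $K$ is closed under dilation, so are all exponential moments of that sign. By Jensen's inequality, $a[\exp(aX)/M_X(a)-1]$ is a subgradient of $L_a$ at $X$.

The chain rule now gives subgradients of types II and III that are functions of $X$ with mean zero. Their derivatives are positive multiples of (6.6) and (6.7), respectively. By (6.1) these subgradients are positive multiples of $g_\mu(X)$. ∎

It remains to pass from parallel subgradients to common level sets.

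**Completion of the proof of the Ranking Theorem.** Take independent $X$ and $U$ with any two densities in $K$. Every nonzero combination $z_1X+z_2U$ has a density in $K$. The functions

$$F(z)=\mathcal D(z_1X+z_2U),\qquad F_0(z)=\mathcal D_0(z_1X+z_2U)$$

are therefore finite and convex on $\mathbb R^2$. At each $z\ne0$ they have subgradients $\xi$ and $r\xi$ with $r>0$, and $\xi\cdot z\ge F(z)>0$. Both functions thus increase strictly from $0$ to $\infty$ along every ray.

A positive level set of $F_0$ is a closed convex curve, with a Lipschitz parametrization $z(s)$. Wherever $z(s)$ and $F(z(s))$ are differentiable, the subgradient inequalities give

$$r\,\xi\cdot z'(s)=\frac d{ds}F_0(z(s))=0,\qquad\frac d{ds}F(z(s))=\xi\cdot z'(s).$$

So $F$ is constant on that curve. It follows that $\mathcal D_0(X)=\mathcal D_0(U)$ implies $\mathcal D(X)=\mathcal D(U)$. Hence $\mathcal D=\phi\circ\mathcal D_0$ on the variables with densities in $K$, for a single function $\phi$. Inspection of one ray shows that $\phi$ extends to an increasing homeomorphism of $[0,\infty]$.

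For a bounded law, realize $X$ with that law together with an independent $U$ having a density in $K$. The identity holds at $X+sU$ for $s\ne0$. Both deviations are finite convex functions of $s$, so it holds at $s=0$.

In type I this forces $e(x)>0$ for $x\ne0$. Otherwise $\mathcal D_0$, and with it $\mathcal D$, would vanish at a nonconstant variable. Thus $\mathcal D_0$ is regular, by the Expectation and Quadrangle Theorems of Rockafellar and Uryasev [2013]. Types II and III are regular as noted in Section 2.

Finally, for $X\in\mathcal L^2$ take conditional expectations $X_n$ on finite partitions with $X_n\to X$ in $\mathcal L^2$. Closedness and monotonicity under conditional expectation give $\mathcal D(X_n)\to\mathcal D(X)$ and $\mathcal D_0(X_n)\to\mathcal D_0(X)$. So $\mathcal D=\phi\circ\mathcal D_0$ on all of $\mathcal L^2$, which is (c). ∎

## References

Bellini, F., Koch-Medina, P., Munari, C., and Svindland, G. (2021) "Law-invariant functionals on general spaces of random variables," *SIAM Journal on Financial Mathematics* **12**, 318–341.

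Blier-Wong, C., Lauzier, J.-G., and Van Oosten, Z. (2026) "An axiomatic foundation for optimized certainty equivalents," arXiv:2611.22119.

Chew, S. H., Epstein, L. G., and Segal, U. (1991) "Mixture symmetry and quadratic utility," *Econometrica* **59**, 139–163.

Dimitriadis, T., Fissler, T., and Ziegel, J. (2024) "Characterizing M-estimators," *Biometrika* **111**, 339–346.

Edgar, G. A., and Sucheston, L. (1992) *Stopping Times and Directed Processes*, Cambridge University Press.

Embrechts, P., Mao, T., Wang, Q., and Wang, R. (2021) "Bayes risk, elicitability, and the Expected Shortfall," *Mathematical Finance* **31**, 1190–1217.

Gneiting, T. (2011) "Making and evaluating point forecasts," *Journal of the American Statistical Association* **106**, 746–762.

Grechuk, B., Malandii, A., Rockafellar, R. T., and Uryasev, S. (2026) "The risk quadrangle in optimization: an overview with recent results and extensions," arXiv:2603.27370.

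Jaeckel, L. A. (1972) "Estimating regression coefficients by minimizing the dispersion of the residuals," *Annals of Mathematical Statistics* **43**, 1449–1458.

Lehmann, E. L. (1963) "Robust estimation in analysis of variance," *Annals of Mathematical Statistics* **34**, 957–966.

Li, Y., Zhang, S., and He, X. (2026) "Expected shortfall regression via optimization," arXiv:2602.18865.

Lumley, T., and Gillen, D. L. (2016) "Characterising transitive two-sample tests," *Statistics and Probability Letters* **109**, 118–123.

Mu, X., Pomatto, L., Strack, P., and Tamuz, O. (2024) "Monotone additive statistics," *Econometrica* **92**, 995–1031.

Rockafellar, R. T. (1974) *Conjugate Duality and Optimization*, SIAM, Philadelphia.

Rockafellar, R. T., Royset, J. O., and Miranda, S. I. (2014) "Superquantile regression with applications to buffered reliability, uncertainty quantification, and conditional value-at-risk," *European Journal of Operational Research* **234**, 140–154.

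Rockafellar, R. T., and Uryasev, S. (2013) "The fundamental risk quadrangle in risk management, optimization and statistical estimation," *Surveys in Operations Research and Management Science* **18**, 33–53.

Wood, J. A. (1984) "A simple criterion for local hypersurfaces to be algebraic," *Duke Mathematical Journal* **51**, 235–237.
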